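# Power Grid Defense Against Cascading Failure Is Inapproximable Even on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cascading failure game of Shakarian, Lei and Lindelauf, an attacker destroys nodes of a power grid, a defender hardens nodes, and overloaded lines then trip in rounds. The defender's best-response problem is known to be NP-complete on general graphs with a very large capacity margin. We prove a much stronger result on trees of maximum degree three, for every fixed positive rational margin. Given a deterministic attack on $k_a$ nodes, it is NP-hard to tell whether the defender can keep *every* customer supplied, or must lose *every* customer even with a budget $k_a^{1-\varepsilon}$ times larger. The payoff gap, the exponent, the degree bound and the condition on the margin are all best possible unless P = NP. On the same networks, with both budgets part of the input, deciding the value of the minimax mixed defense is EXP-complete. These results follow from one construction, in which a cascade on a tree evaluates an arbitrary Boolean circuit.

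**Keywords:** power grid defense, cascading failure, game theory, hardness of approximation

## 1. Introduction

When part of a power grid is lost, its load moves to other lines, and these may fail in turn. A small attack can therefore cause a large outage [2, 14]. Shakarian, Lei and Lindelauf [15] modeled this as a two-player game. Their main theorem states that the defender's best-response problem is NP-complete, even against a known attack. The proof embeds Set Cover in a bipartite network whose lines have so much spare capacity that no cascade occurs. It leaves open whether the game is hard on sparse grids or at a fixed margin, and whether a little extra budget lets the defender save most customers.

In this paper we answer these questions by showing that the cascade itself is a source of hardness. Section 2 recalls the model. Section 3 gives our main result (Theorem 1): on trees of maximum degree three, at any fixed positive margin, it is NP-hard to separate a perfect defense from an unavoidable total blackout, even with a nearly linear increase in budget. That section also identifies two tractable cases that make the theorem sharp, and treats mixed attacks, the attacker's best response and the minimax defense. The last two results use instances in which the defender has a large budget. Section 4 gives the construction behind all of these results. Related work is covered in Section 5.

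## 2. Technical Preliminaries

We use the model of [15] without change. A network is an undirected graph $G=(V,E)$ on $n$ nodes, with source nodes $V_{src}$ and load nodes $V_{ld}$. For a node $t$, let $\mathcal N_G(t)$ be the set of nearest sources, other than $t$, in the component of $t$. Each load node splits one unit of demand evenly among these sources.

**Definition 2.1 (Edge Load).** Let $\sigma_G(s,t)$ count the shortest $s$–$t$ paths, and let $\sigma_G(s,t\mid e)$ count those that use the edge $e$. Then
$$
load_G(e)=\sum_{t\in V_{ld}}\ \sum_{s\in\mathcal N_G(t)}\frac{\sigma_G(s,t\mid e)}{|\mathcal N_G(t)|\,\sigma_G(s,t)} .
$$

The *capacity* of $e$ is $c_e=(1+\alpha)\,load_G(e)$, where $\alpha\ge0$ is the *capacity margin*. Capacities are computed once, in the intact network.

**Definition 2.2 (Failure Operator).** For a subgraph $G'$ of $G$, the graph $\mathbf F(G')$ is obtained by simultaneously deleting all edges with $load_{G'}(e)>c_e$. One application of $\mathbf F$ is a *round*. Repeated application reaches a fixed point $\mathbf F^*(G')$.

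The attacker chooses a set $V_a$ of at most $k_a$ nodes, and the defender chooses a set $V_d$ of at most $k_d$ nodes. The nodes of $V_a-V_d$ are destroyed.

**Definition 2.3 (Payoff).** For $Z\subseteq V$, let $loss(Z)$ be the number of load nodes that lie in $Z$ or are connected to no source other than themselves in $\mathbf F^*(G-Z)$. The attacker's payoff is $p_G(V_a,V_d)=loss(V_a-V_d)$.

Mixed strategies are distributions $\mathbf{Pr}_a,\mathbf{Pr}_d$ over these sets, and they are evaluated by expected payoff. A mixed strategy that is part of an input is listed explicitly. A graph is *subcubic* if its maximum degree is at most three.

## 3. Computational Complexity

We consider the defender's best response first, then the attacker's, and finally the minimax defense. Table 1 compares our results with the earlier ones.

| Problem | In [15] (general graphs, growing $\alpha$) | Here (subcubic trees, any fixed $\alpha>0$) |
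|---|---|---|
| Defender, deterministic attack | NP-complete | $0$ vs. all loads is NP-hard, even with budget $k_a^{1-\varepsilon}k_d$ (Thm. 1) |
| Defender, mixed attack, $k_d>k_a$ | NP-complete | $0$ vs. a $1-\varepsilon$ fraction is NP-hard (Thm. 2) |
| Attacker, deterministic defense | NP-complete, even for $k_d=0$ | $0$ vs. all loads is NP-hard, with $k_d$ in the input (Thm. 3) |
| Minimax defense | Exponential-size linear program | EXP-complete (Thm. 4) |

*Table 1: Summary of complexity results.*

**Grid-Defend Deterministic Best Response (GD-DBR)**
INPUT: A network $G$, a margin $\alpha$, an attacker strategy $\mathbf{Pr}_a$, a budget $k_d$ and a rational $X$.
OUTPUT: Whether some $V_d$ with $|V_d|\le k_d$ holds the expected payoff to at most $X$.

We begin with two easy cases, which mark the limits of any hardness result.

**Proposition 3.1.** *For a deterministic attack on a network of maximum degree at most two, GD-DBR is solvable in polynomial time.*

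*Proof.* The defender effectively chooses $Z\subseteq V_a$ with $|Z|\ge|V_a|-k_d$. The cascade runs independently in each component of $G-Z$. Hence $loss(Z)$ equals $|Z\cap V_{ld}|$ plus one term for each such component. There are $O(n^2)$ possible components, and each term can be found by simulation.

On a path, a dynamic program indexed by the last destroyed node and the number of destroyed nodes gives the least loss for each size of $Z$. On a cycle, either nothing is destroyed, or we try each choice of one destroyed node and obtain a path. A second dynamic program, indexed by the number of destroyed nodes, combines the components of $G$. ∎

**Proposition 3.2.** *For $\alpha=0$ and $X=0$, GD-DBR is solvable in polynomial time on every network.*

*Proof.* If some load node has no source initially, the answer is no. Otherwise let $Q$ be the set of endpoints of edges with positive initial load. We claim that $loss(Z)=0$ exactly when $Z\cap Q=\emptyset$.

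If $Z$ misses $Q$, all paths in use survive and no edge load changes. Conversely, suppose $loss(Z)=0$, and let $G^*=\mathbf F^*(G-Z)$. When every load node is served, the sum of the edge loads equals the sum of the distances $d(t)$ from the load nodes to their nearest sources. Since $\alpha=0$ and $G^*$ is a fixed point,
$$
\sum_{e\in G^*}load_G(e)\ \ge\ \sum_{e\in G^*}load_{G^*}(e)=\sum_t d_{G^*}(t)\ \ge\ \sum_t d_G(t)=\sum_{e\in G}load_G(e).
$$
So $G^*$ contains every edge of positive initial load, which proves the claim. The answer is therefore yes exactly when at most $k_d$ nodes of $Q$ are attacked with positive probability. ∎

For the rest of the paper, **fix a rational $\alpha>0$ and a constant $0<\varepsilon<1$**. Our hardness results rest on the following lemma, which is proved in Section 4.

**Lemma 3.3 (Embedding).** *Let $C$ be a Boolean circuit with $m\ge1$ inputs. Let $\theta,J,R,\Lambda$ be positive integers such that $J/\alpha$ is an integer. In time polynomial in $|C|+\theta+J+R+\Lambda$, one can build a network $G$ that is a subcubic tree, together with a family of disjoint $R$-node paths in $G$, called tails. Each input of $C$ owns $\theta$ tails, and the remaining tails are called trigger tails.*

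*For a set $Z$ of tail nodes, say that a tail is cut if it meets $Z$. Define $x(Z)\in\{0,1\}^m$ by setting $x(Z)_i=1$ exactly when some tail of input $i$ is cut. Then the following hold.*

- *(a) If fewer than $J$ trigger tails are uncut and $C(x(Z))=1$, then $loss(Z)=|V_{ld}|$. Otherwise $loss(Z)=0$.*
- *(b) The number of trigger tails is independent of $R$ and $\Lambda$. It lies between $J$ and $\gamma J$, where $\gamma$ is determined by $C$ and $\theta$ and is polynomial in $|C|+\theta$.*
- *(c) There are at least $\Lambda$ load nodes, and the number of other nodes is independent of $\Lambda$.*
- *(d) The number of nodes outside the tails is $P_1+\beta(R-1)$, where $P_1$ is independent of $R$, and the positive integer $\beta$ depends only on $C$.*

Whenever we choose $J$ below, we take the least value that meets the stated bound and makes $J/\alpha$ an integer. We can now strengthen Theorem 1 of [15].

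**Theorem 1.** *Consider instances of GD-DBR in which $G$ is a subcubic tree with $|V_{ld}|\ge n-n^{\varepsilon}$, the attack is a single set $V_a$ of size $k_a$, and $1\le k_d<k_a$. It is NP-hard to distinguish the following two cases.*

- *Some $V_d$ with $|V_d|\le k_d$ has $p_G(V_a,V_d)=0$.*
- *Every $V_d$ with $|V_d|\le k_a^{1-\varepsilon}k_d$ has $p_G(V_a,V_d)=|V_{ld}|$.*

*Proof.* We reduce from satisfiability. Let $\psi$ be a formula with $m$ variables. Apply Lemma 3.3 with $C=\neg\psi$, $\theta=R=1$ and $J>(m(\gamma+m))^{\lceil1/\varepsilon\rceil}$. Let $n_0$ be the number of non-load nodes, and take $\Lambda=n_0^{\lceil1/\varepsilon\rceil}$, as (c) allows. Then $n_0\le n^\varepsilon$.

Let $V_a$ consist of all tail nodes, and let $k_d=m$. By (b), we have $m<k_a\le(\gamma+m)J$. Hence
$$
k_a^{1-\varepsilon}k_d\le m(\gamma+m)J^{1-\varepsilon}<J .
$$

Suppose $x$ satisfies $\psi$. The defender hardens the tail of each input $i$ with $x_i=0$. The destroyed set $Z$ then has $x(Z)=x$. Since $C(x)=0$, the payoff is $0$.

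Suppose $\psi$ is unsatisfiable, so that $C$ is identically $1$. A defense with fewer than $J$ nodes leaves fewer than $J$ trigger tails uncut. By (a), the payoff is $|V_{ld}|$. ∎

The theorem is sharp in four respects. No payoff gap can be wider. The factor $k_a^{1-\varepsilon}$ cannot be raised to $k_a$, since the defender could then harden all of $V_a$. Unless P = NP, the degree cannot be lowered (Proposition 3.1), and $\alpha=0$ cannot be included (Proposition 3.2).

The same argument determines the parameterized complexity of the problem.

**Corollary 3.4.** *For a deterministic attack on a subcubic tree, GD-DBR is W[P]-complete with parameter $k_d$.*

*Proof.* A defense can be guessed with $O(k_d\log n)$ bits and checked in polynomial time, which gives membership. It is W[P]-complete to decide whether a circuit $\psi$ has a satisfying assignment with exactly $k$ ones [8]. Let $C(x)=0$ exactly when the bitwise complement of $x$ is such an assignment. Take $\theta=R=\Lambda=1$, $J>k$ and $k_d=k$, and attack all tail nodes. By (a), payoff $0$ is attainable exactly when such an assignment exists. ∎

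If the attacker randomizes, almost the same gap holds even when the defender has more resources.

**Theorem 2.** *For GD-DBR on subcubic trees with a mixed attack and $k_d>k_a$, it is NP-hard to distinguish whether the least expected payoff is $0$ or at least $(1-\varepsilon)|V_{ld}|$.*

*Proof.* Given a formula $\psi$ with $m$ variables, take $C=\neg\psi$, $\theta=\Lambda=1$ and $J\ge m/\varepsilon$. Let $k_a$ be the number of tails, and set $R=k_a+1$ and $k_d=mR$. Let $A_j$ consist of the $j$-th node of every tail. The attacker chooses uniformly among the disjoint sets $A_1,\dots,A_R$.

If $x$ satisfies $\psi$, hardening the whole tail of each input with $x_i=0$ gives payoff $0$ against every $A_j$. If $\psi$ is unsatisfiable, then $A_j$ earns $|V_{ld}|$ unless $|V_d\cap A_j|\ge J$. This exception occurs for at most $k_d/J\le\varepsilon R$ indices $j$. ∎

Next we turn to the attacker.

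**Grid-Attack Deterministic Best Response (GA-DBR)**
INPUT: A network $G$, a margin $\alpha$, a defender strategy $\mathbf{Pr}_d$, a budget $k_a$ and a rational $X$.
OUTPUT: Whether some $V_a$ with $|V_a|\le k_a$ earns expected payoff at least $X$.

**Theorem 3.** *For GA-DBR on subcubic trees with a given deterministic defense, it is NP-hard to distinguish whether the greatest payoff is $|V_{ld}|$ or $0$.*

*Proof.* Given a formula $\psi$, take $C=\psi$, $\theta=R=\Lambda=1$ and $J\ge1$. Harden every node outside the tails, and let $k_a$ be the number of tails. The possible destroyed sets are exactly the sets of tail nodes. By (a), the greatest payoff is $|V_{ld}|$ if $\psi$ is satisfiable and $0$ otherwise. ∎

The stated goal of [15] is the minimax defense, whose complexity is not determined there.

**Grid-Defend Minimax (GD-MM)**
INPUT: A network $G$, a margin $\alpha$, budgets $k_a,k_d$ and a rational $X$ written in binary.
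OUTPUT: Whether some mixed defense holds every attack to expected payoff at most $X$.

A Boolean circuit $\Gamma:\{0,1\}^m\times\{0,1\}^m\to\{0,1\}$ defines a zero-sum game in which the maximizer picks $x$ and the minimizer picks $y$. We use the known result that it is EXP-complete to decide, given $\Gamma$ and a rational $v$, whether the mixed value of this game is at most $v$ [7, 9].

(The version with $b$-bit payoffs reduces to this Boolean one. Each player also picks a number modulo $2^b$, and the payoff is $1$ when the sum modulo $2^b$ is below the original entry. Either player can make the sum uniform, so the value is divided by $2^b$.)

**Theorem 4.** *GD-MM is EXP-complete on subcubic trees. If the defense must be deterministic, the problem is $\Sigma_2^p$-complete on subcubic trees.*

*Proof.* The mixed problem is a linear program of exponential size. The deterministic problem has the form $\exists V_d\,\forall V_a$ followed by a polynomial-time test. This gives both upper bounds.

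For hardness, given $\Gamma$, we define a circuit $C$ with $3m$ inputs $x_i$ and $z_{i,b}$, where $1\le i\le m$ and $b\in\{0,1\}$. Writing $U=\{(i,b):z_{i,b}=0\}$, set
$$
C(x,z)=\begin{cases}0&\text{if }|U|>m,\\ \Gamma(x,y)&\text{if }U=\{(i,y_i):1\le i\le m\}\text{ for some }y,\\ 1&\text{otherwise.}\end{cases}
$$
Apply Lemma 3.3, choosing in order $\theta=\beta+1$, $J\ge(m+1)\theta$, $\Lambda=1$ and $R=P_1$. By (d), the number $P$ of nodes outside the tails is less than $\theta R$. Let $k_a$ be the number of tail nodes, and let
$$
k_d=P+m\theta R<(m+1)\theta R .
$$
Call the $\theta R$ tail nodes of an input its *block*. We use two families of strategies, both within budget.

- The attack $A_x$ consists of all trigger tails, all $z$-blocks, and the blocks of those inputs $x_i$ that equal $1$.
- The defense $D_y$ consists of all nodes outside the tails and the blocks of $z_{1,y_1},\dots,z_{m,y_m}$.

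First let an arbitrary attack $A$ meet $D_y$. Only tail nodes are destroyed. The $x$-inputs take a value $\hat x(A)$ that does not depend on $y$. The set $U$ contains every $(i,y_i)$, so $C$ outputs either $0$ or $\Gamma(\hat x(A),y)$. Hence
$$
p_G(A,D_y)\le|V_{ld}|\,\Gamma(\hat x(A),y)\quad\text{for all }y. \tag{1}
$$

Next let $A_x$ meet an arbitrary defense $D$. Again only tail nodes are destroyed. Since $|D|<(m+1)\theta R$, the set $D$ contains fewer than $J$ whole tails and at most $m$ whole blocks. So fewer than $J$ trigger tails are uncut. The set $U$ indexes the $z$-blocks contained in $D$, so it depends only on $D$, and $|U|\le m$.

If $U=\{(i,y_i):1\le i\le m\}$ for some $y$, put $\hat y(D)=y$. In this case $D$ contains no whole $x$-block, so $C$ outputs $\Gamma(x,y)$. Otherwise $C$ outputs $1$, and we choose $\hat y(D)$ arbitrarily. In both cases
$$
p_G(A_x,D)\ge|V_{ld}|\,\Gamma(x,\hat y(D))\quad\text{for all }x. \tag{2}
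$$

Average (1) over an optimal distribution of $y$, and average (2) over an optimal distribution of $x$. This shows that the value of the grid game is exactly $|V_{ld}|$ times the value of $\Gamma$, which proves EXP-hardness. The same inequalities give
$$
\min_D\max_A\,p_G(A,D)=|V_{ld}|\,\min_y\max_x\,\Gamma(x,y),
$$
and deciding whether the right side is $0$ is $\Sigma_2^p$-complete [16]. ∎

Since P ≠ EXP, no polynomial-time algorithm solves GD-MM, even on these trees.

## 4. Embedding a Circuit in a Tree

In this section we prove Lemma 3.3. The idea is to place a large demand at the root and to arrange sources at increasing distances from it. The demand overloads the lines to its nearest sources, moves on to the next nearest, and so acts as a clock. Sources at equal distance share the demand. The loss of a source in one branch therefore raises the load in other branches, and this lets distant parts of the tree communicate. Two further demands turn the output of the circuit into full service or a total blackout.

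**Parameters.** Write $C$ as gates $g_1,\dots,g_q$ in topological order. The first $m$ are the inputs, the others are NOR gates, and $g_q$ is the output. Add an *output wire* from $g_q$ to a fictitious gate $g_{q+1}$. Let $W$ be the total number of wires, and let $d_i$ be the number that leave $g_i$. Put $\theta_i=\theta$ for $i\le m$, and $\theta_i=1$ for $m<i\le q$.

Let $M$ be the least integer such that $M>2(W+\theta)$, $\alpha M\ge2W$, and $\alpha M$ is an integer. Define
$$
u=\alpha\Lambda,\quad \kappa=u/J,\quad \gamma=(2+\alpha)M+1,\quad N_0=\gamma J,\quad K_1=N_0/\alpha,\quad K_2=(2+\alpha)K_1 .
$$
The numbers $Mu$, $N_0$, $K_1$ and $K_2$ are integers, and
$$
K_1+N_0=(1+\alpha)K_1,\qquad K_2+N_0=2(1+\alpha)K_1. \tag{3}
$$
For $N>0$, let
$$
\varphi(N)=\frac{Mu}{N}+\frac{\Lambda}{K_1+N}+\frac{2M\Lambda}{K_2+N}.
$$
Then $\varphi(N)$ is decreasing and $N\varphi(N)$ is increasing. By (3), we have $(1+\alpha)N_0\varphi(N_0)=(1+\alpha)Mu+u+Mu=\gamma u$. Hence
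$$
(1+\alpha)\varphi(N_0)=\kappa. \tag{4}
$$

Let $N^*$ be the least positive integer with $\varphi(N^*)\le\kappa$. It is independent of $\Lambda$, because $\varphi$ and $\kappa$ are both proportional to $\Lambda$. Put $N_1=N_0-2JW$. Then
$$
MJ<N^*\le N_1. \tag{5}
$$
The first inequality follows from $Mu/N^*<\varphi(N^*)\le u/J$. For the second, $2W\le\alpha M$ gives $N_1\ge(2M+1)J\ge N_0/(1+\alpha)$. Therefore $\varphi(N_1)\le N_0\varphi(N_0)/N_1\le\kappa$.

**The Network.** The tree has a root $r$, and *depth* means distance from $r$. All sources are leaves. A source has *level* $\ell$ if its depth is $H+\ell$, where $H$ is fixed below. Sources of level $0$ are called *anchors*.

Sources are attached in *bundles*. To attach a bundle of $k$ sources of level $\ell$ at a node, grow a new path from that node down to depth $H+\ell$. Then, for $j=1,\dots,k-1$, attach a new path of $j$ edges to the node of this path at depth $H+\ell-j$. The $k$ leaves are the sources. A single source is attached as a bundle with $k=1$.

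Begin with three paths:

- a *trunk* $r,v_1,v_2,\dots$;
- a *first tether* of $q+1$ edges from $v_1$ to a new node $h_1$, whose first edge is $v_1w$;
- a *second tether* of $q+2$ edges from $r$ to a new node $h_2$.

At $h_1$ attach a bundle of $K_1$ sources of level $2q+2$. At $h_2$ attach a bundle of $K_2$ sources of level $2q+4$. We call these two the *hub bundles*. At $w$ attach one source of level $2q+1$.

For a wire from $g_i$ to $g_k$, an *arm* is a path $a_1,\dots,a_{2J+3}$ with one source attached at each node, as follows.

| Node | Source | Level |
|---|---|---|
| $a_1$ | *read* source | $2k-1$ |
| $a_2,\dots,a_{J+1}$ | anchors | $0$ |
| $a_{J+2}$ | *write* source | $2i-1$ |
| $a_{J+3}$ | *erase* source | $2i$ |
| $a_{J+4},\dots,a_{2J+3}$ | anchors | $0$ |

The *outer edge* of the arm joins $a_1$ to the trunk. Its *inner edge* is $a_{J+1}a_{J+2}$.

The trunk nodes $v_2,v_3,\dots$ receive one attachment each, in the following order. The trunk ends at the last attachment.

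1. One arm for each wire.
2. For each input $g_i$, $\theta$ single *input sources* of level $2i-1$.
3. Bundles of *filler* sources: for each $i\le q$, one bundle of $M-\theta_i-d_i$ sources of level $2i-1$; one of $M-2$ sources of level $2q+1$; and one of $(M-1)K_1$ sources of level $2q+2$.
4. One bundle of $N^*-J$ anchors.
5. $N_1-N^*+J$ single anchors.

All these counts are positive, and there are $2JW+N_1=N_0$ anchors in total. The *bus* is the part of the trunk from $r$ to the last attachment of item 3.

Finally, attach paths of $Mu$, $\Lambda$ and $2M\Lambda$ new nodes at $r$, $h_1$ and $h_2$, respectively. The nodes of these three *chains* form $V_{ld}$.

Let $H_0$ be the total number of sources plus the greatest depth of a trunk, tether or arm node, and set $H=H_0+R$. This leaves room for every bundle. The tails of input $i$ are the last $R$ nodes of each of its $\theta$ bundles in item 2. The trigger tails are the last $R$ nodes of each single-anchor bundle, in the arms and in item 5.

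The result is a subcubic tree of polynomial size. It has $N_0-N^*+J$ trigger tails, which gives part (b) of Lemma 3.3. Only the chains depend on $\Lambda$, which gives (c). Raising $R$ by one adds one node to every bundle, and exactly $\beta=3W+q+6$ bundles have no tail. This gives (d). It remains to prove (a).

**Routing and Capacities.** Call a source *live* if it is connected to $r$. The *draw* of a source is the total demand it serves.

An edge of a chain never carries more than its initial load, so the chains never break. Each node of a chain has the same nearest sources as the node from which the chain hangs. We may therefore treat the chains as demands of size $Mu$, $\Lambda$ and $2M\Lambda$ placed at $r$, $h_1$ and $h_2$.

**Fact 4.1.** *The nearest sources of $r$ are the live sources of least level. While the bundle at $h_j$ is intact, the nearest sources of $h_j$ are the sources of that bundle together with all anchors connected to $h_j$.*

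*Proof.* The first statement is immediate. Both $h_1$ and $h_2$ have depth $q+2$.

From $h_2$, its own sources are at distance $H+q+2$. Any other source of level $\ell$ is at distance $H+q+2+\ell$.

From $h_1$, its own sources are at distance $H+q$. A source of level $\ell$ below $v_2$ is at distance $H+q+\ell$. The source attached at $w$ is at distance $H+3q-1>H+q$, and the sources at $h_2$ are farther still. ∎

Call $v_1v_2$ and all edges below it *main edges*.

**Lemma 4.2.** *The capacities are as follows.*

1. *A main edge with $j$ anchors below it has capacity $j\kappa$. In particular, outer edges have capacity $2u$, inner edges have capacity $u$, and all edges from the trunk to a node $a_{J+3}$ have capacity at least $u$.*
2. *Main edges of the bus have capacity at least $N^*\kappa$. Every bus edge has capacity at least $Mu$.*
3. *Edges of the first tether have capacity $u$, and edges of the second have capacity $Mu$.*
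4. *An edge of a hub bundle with $j$ sources below it has capacity $j\Lambda/K_1$ at $h_1$, and $j(2M\Lambda+Mu)/K_2$ at $h_2$.*
5. *Every edge in a bundle of level $1,\dots,2q+1$, or in the filler bundle of level $2q+2$, has capacity $0$.*

*Proof.* By Fact 4.1, each anchor initially draws $\varphi(N_0)$, and all of this demand passes through $v_1$. Together with (4), this gives item 1.

Each main edge of the bus has at least $N_1$ anchors below it, and $N_1\kappa\ge N^*\kappa>Mu$ by (5). The edge $rv_1$ initially carries at least $Mu$. This gives item 2.

By (3), the two tethers initially carry $\Lambda N_0/(K_1+N_0)=u/(1+\alpha)$ and $2M\Lambda N_0/(K_2+N_0)=Mu/(1+\alpha)$. This gives item 3.

Also by (3), the initial draw of a hub source, multiplied by $1+\alpha$, is $\Lambda/K_1$ at $h_1$. At $h_2$ it is $M\Lambda/K_1=(2M\Lambda+Mu)/K_2$. This gives item 4.

The sources in item 5 initially draw nothing. ∎

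**Starting the Cascade.** Fix a set $Z$ of tail nodes, and let $z_0$ be the number of uncut trigger tails. Cutting a tail removes exactly one source from service. So $G-Z$ has $N=N^*-J+z_0$ live anchors, where $1\le N\le N_0$.

**Lemma 4.3.** *If $z_0\ge J$, no edge of $G-Z$ fails. If $z_0<J$, the first round disconnects all anchors. It disconnects no other source, and it leaves the bus, the tethers and the hub bundles intact.*

*Proof.* The tethers carry $\Lambda N/(K_1+N)$ and $2M\Lambda N/(K_2+N)$. The edge $rv_1$ carries the latter amount plus $Mu$. Since $N\le N_0$, none of these loads exceeds its initial value. The hub sources draw at most $\Lambda/K_1$ at $h_1$ and $2M\Lambda/K_2$ at $h_2$, which is within capacity. The other bundles without anchors carry nothing. So only main edges leading to live anchors can fail.

Each live anchor draws $\varphi(N)$. If $z_0\ge J$, then $N\ge N^*$. Hence $\varphi(N)\le\kappa$, and no main edge fails.

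If $z_0<J$, then $N<N^*$ and $\varphi(N)>\kappa$. The edge incident to each live anchor therefore fails. The anchors together draw
$$
N\varphi(N)\le N^*\varphi(N^*)\le N^*\kappa ,
$$
so the bus holds. An arm contains at most $z_0$ live anchors, and $z_0/N=z_0/(N^*-J+z_0)\le J/N^*$. Each arm edge thus carries at most
$$
z_0\varphi(N)\le\frac{z_0}{N}\,N^*\kappa\le J\kappa=u .
$$
So every arm holds from the trunk down to $a_{J+3}$. ∎

If $z_0\ge J$, it follows that $loss(Z)=0$, as (a) requires. From now on assume $z_0<J$.

**Evaluating the Gates.** The *value* of a gate means its value on the input $x(Z)$. For $1\le i\le q+1$, say that the network is in *state $i$* if both of the following hold.

- The bus, the tethers and the hub bundles are intact.
- The live sources are exactly those of level at least $2i-1$, with two exceptions: input sources whose tails are cut, and read sources of wires that leave a gate $g_j$ of value $0$ with $j<i$.

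By Lemma 4.3, the network is in state $1$ after the first round.

**Lemma 4.4.** *For $i\le q$, a network in state $i$ reaches state $i+1$ within two rounds.*

*Proof.* No anchor is live. So $h_1$ and $h_2$ use only their own bundles, which stay within capacity. The only other demand is the $Mu$ at $r$, and it cannot overload the bus.

If $g_i$ is an input, let $z$ be the number of its uncut tails. If $g_i$ is a NOR gate, let $z$ be the number of wires entering it from gates of value $1$. In both cases, $g_i$ has value $1$ exactly when $z<\theta_i$.

The live sources of level $2i-1$ consist of $d_i$ write sources, $M-\theta_i-d_i$ fillers, and $z$ input or read sources. Each of them draws
$$
f=\frac{Mu}{M-\theta_i+z}.
$$
Since $M>2\theta_i$, we have $f\le2u$. Moreover, $f>u$ exactly when $g_i$ has value $1$.

By Lemma 4.2(5), all these sources are disconnected in this round. The arms of wires entering $g_i$ contain no other live source. The only other arms in use belong to wires leaving $g_i$, and each of them carries $f$ from the trunk to $a_{J+2}$. Their outer edges hold, so their read sources stay live in this round.

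If $g_i$ has value $1$, the inner edges of these arms fail. This disconnects their erase sources, which are the only sources of level $2i$. The network is now in state $i+1$.

If $g_i$ has value $0$, then $f\le u$, and the erase sources stay live. If $d_i=0$, the network is already in state $i+1$. Otherwise, each erase source draws $Mu/d_i>2u$ in the next round. The outer edges of these $d_i$ arms fail, which disconnects their erase and read sources and no others. The network is again in state $i+1$. ∎

**Reading the Output.** Let $\omega=C(x(Z))$. In state $q+1$, the live sources of level $2q+1$ are the $M-2$ fillers, the source attached at $w$, and, if $\omega=1$, the read source of the output wire. The next round disconnects all of them. In that round the edge $v_1w$, of capacity $u$, carries
$$
\frac{Mu}{M-1+\omega}.
$$
So it fails exactly when $\omega=0$. The bus, the other tether edges and the hub bundles hold.

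*Suppose $\omega=0$.* Then $h_1$ is separated from $r$. Each of its sources draws $\Lambda/K_1$, so its component is stable. The demand at $r$ next disconnects the fillers of level $2q+2$, and then moves to the sources at $h_2$. The second tether now carries $Mu$, and each source at $h_2$ draws $(2M\Lambda+Mu)/K_2$. By Lemma 4.2, no capacity is exceeded. The cascade stops with $loss(Z)=0$.

*Suppose $\omega=1$.* There are $MK_1$ live sources of level $2q+2$, and $K_1$ of them are at $h_1$. The first tether carries $u$ and holds, as does the bus. Each source at $h_1$ draws $(\Lambda+u)/K_1$, which exceeds the capacity of its incident edge. These sources and the fillers are disconnected.

All load nodes are still connected to $r$, and the only live sources are now those at $h_2$. Each of them draws $(2M\Lambda+Mu+\Lambda)/K_2$, which exceeds the capacity of its incident edge. All of them are disconnected in the next round, so $loss(Z)=|V_{ld}|$.

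This proves (a) and completes the proof of Lemma 3.3. ∎

The construction uses initially idle lines, which have capacity zero under the rule of [15]. The proof does not need this capacity to be exactly zero. Whenever such a line is used, it carries at least $Mu/|V_{src}|$, so any smaller capacity would do. This bound grows linearly with $\Lambda$.

## 5. Related Work

Overload cascades driven by shortest-path loads go back to Motter and Lai [14] and to Crucitti, Latora and Marchiori [2]. The game and both best-response problems are due to [15], which is the closest earlier work. Its Set Cover reduction has $X=0$, so it already excludes multiplicative approximation of the defender's loss. Together with known results, it also gives W[2]-hardness [8] and a logarithmic lower bound on the budget factor [5]. It cannot give a larger factor, because the greedy cover saves every customer in those instances with a logarithmic increase in budget. We know of no stronger earlier bounds for this game, and of none on trees. Learning methods for similar cascade games are studied in [3].

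Several fortification-interdiction games, including a power-grid problem with a different flow model, are complete for the second or third level of the polynomial hierarchy [1]. Gutowski et al. [12] prove NP- and $\Sigma_2^p$-completeness for a connectivity game without cascades. In that game the best response to a fixed defense is tractable at bounded treewidth, in contrast with Theorem 3. They leave the mixed value of their game open, and Theorem 4 does not settle it. The EXP-hardness of circuit-defined games, from which we reduce, is due to Feigenbaum, Koller and Shor [7]; see also [9].

Three ingredients of our proof have precedents. Equal sharing of demand among surviving elements is the fiber bundle rule [4], and attacks under that rule are studied in [11]. Circuits have been simulated by threshold cascades on general graphs, for example in [6]. Padding an instance with many nodes whose fate depends on a small core is a standard device for inapproximability [13].

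What is new here is the simulation of an arbitrary circuit on a subcubic tree, with all capacities fixed by the initial loads. This depends on the non-local nature of rerouting. For irreversible dynamics with local rules and a fixed alphabet, bounded degree and treewidth lead to efficient algorithms [10].

## 6. Conclusion

We showed that, at every fixed positive rational margin, an overload cascade on a subcubic tree can evaluate any Boolean circuit. As a result, it is NP-hard to tell a perfect defense from an unavoidable total blackout, and the minimax problem is EXP-complete. These are worst-case results, and the construction relies on exact ties in distance and on initially idle lines. It remains open whether comparable gaps hold on trees without these features, and whether Theorems 3 and 4 hold when the defender's budget is much smaller than the attacker's.
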